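# The complexity of approximating minimum FBDDs and optimal graph orderings

Claude

*Autonomous unpublished manuscript*

## Abstract

Free Binary Decision Diagrams (FBDDs), or read-once branching programs, represent Boolean functions, and their size depends on the chosen graph ordering. Sieling showed that, unless NP = P, there are no polynomial time approximation schemes for minimizing a given FBDD or for optimizing its graph ordering. He asked whether a constant performance ratio is achievable. We prove for both problems and every fixed $\varepsilon>0$ that a polynomial time algorithm with ratio $N^{1-\varepsilon}$ on inputs of size $N$ implies NP = P. Unless NP has subexponential time algorithms, even the ratio $N/2^{(\log\log N)^{2+\varepsilon}}$ is impossible in polynomial time, whereas $O(N/\log N)$ is achievable for FBDD minimization. Unless NP has quasipolynomial time algorithms, no polynomial time algorithm finds solutions of size quasipolynomial in the optimum. All hardness results hold even if the input is an ordered diagram.

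*Keywords:* Binary decision diagram; Read-once branching program; Graph ordering; Nonapproximability

## 1. Introduction

Binary decision diagrams are used to store and manipulate Boolean functions, for instance in hardware verification. Two diagrams for the same function can differ exponentially in size, so one would like to replace a given diagram by a nearly smallest one. We show that for free diagrams, under standard assumptions, no efficient algorithm has a worst-case guarantee much better than that of returning the input.

A *Binary Decision Diagram* (BDD) is a directed acyclic graph with one source and with terminal nodes labeled 0 or 1. An internal node tests a Boolean variable and has one outgoing edge for each outcome. An input selects a computation path from the source, and the label at its end is the function value. The *size* $|G|$ counts the internal nodes. A BDD is *free* (an FBDD) if no path tests a variable twice. It is *ordered* (an OBDD, Bryant [3]) if, in addition, all paths respect one ordering of the variables.

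For FBDDs the role of the variable ordering is played by a *graph ordering* [7,12]. This is a diagram $G$ with a single terminal node in which every path from the source to that node tests every variable exactly once. An FBDD is a *$G$-FBDD* if, for every input, its sequence of tested variables is a subsequence of that of $G$. We study two problems from Sieling [10].

**MinFBDD**
*Instance:* An FBDD of size $N$ for a function $f$.
*Problem:* Find an FBDD for $f$ whose size is as small as possible.

**OptGraphOrdering**
*Instance:* An FBDD of size $N$ for a function $f$.
*Problem:* Find a graph ordering $G$ whose value, the least size of a $G$-FBDD for $f$, is as small as possible.

We write OPT for the optimum, $\mathrm{QP}=\mathrm{DTIME}(2^{(\log n)^{O(1)}})$ and $\mathrm{SUBEXP}=\bigcap_{\gamma>0}\mathrm{DTIME}(2^{n^\gamma})$. Algorithms are deterministic. Our main results follow. They hold even if the instances are restricted to OBDDs.

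**Theorem 1.** *Let $0<\varepsilon<1$, and suppose that MinFBDD has a polynomial time algorithm with performance ratio $r(N)$.*

*(a) If $r(N)=N^{1-\varepsilon}$, then $\mathrm{NP}=\mathrm P$.*

*(b) If $r(N)=N/2^{(\log N)^\varepsilon}$, then $\mathrm{NP}\subseteq\mathrm{QP}$.*

*(c) If $r(N)=N/2^{(\log\log N)^{2+\varepsilon}}$, then $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.*

**Theorem 2.** *Suppose that a polynomial time algorithm for MinFBDD returns an FBDD of size at most $h(\mathrm{OPT})$ whenever OPT is sufficiently large.*

*(a) If $h(m)=2^{(\log m)^b}$ for a constant $b\ge1$, then $\mathrm{NP}\subseteq\mathrm{QP}$.*

*(b) If $h(m)=2^{2^{(\log m)^{1/2-\varepsilon}}}$ for a constant $0<\varepsilon<1/2$, then $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.*

**Theorem 3.** *Theorems 1 and 2 also hold for OptGraphOrdering, with the value of the output in place of its size.*

The ratio $2N/\log N$ is achievable for MinFBDD (Proposition 5). So the exponent in Theorem 1(a) is optimal. Moreover, if $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, the threshold for ratios of the form $N/2^{\Theta((\log\log N)^\gamma)}$ lies between $\gamma=1$ and $\gamma=2$.

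All three theorems come from one reduction. Its parameter $d$ enters the exponent of the upper bound linearly and that of the lower bound exponentially.

**Theorem 4.** *For every $0<\delta<1$ there are a constant $\kappa$ and an algorithm with the following properties. The input is a CNF formula $\varphi$ whose length $n$ is a sufficiently large power of two, and an integer $d$ with $1\le d\le(\log n)^{1-\delta}$. Let*
$$s=n^{\kappa d}\qquad\text{and}\qquad T=n^{2^d}.$$
*In time $(sT)^{O(1)}$ the algorithm computes an OBDD $H$ of size at most $sT$ for a function $F$. If $\varphi$ is satisfiable, then $F$ has an OBDD of size at most $s$. Otherwise every FBDD for $F$ has size at least $T/4$.*

We compare these results with earlier work. The closest is Sieling [10], who excluded polynomial time approximation schemes for both problems unless NP = P and left constant ratios open. We know of no published improvement for either problem. OBDD minimization is NP-hard (Bollig and Wegener [2]), even to approximate within any constant (Sieling [11]). Ramya and Shastri [9] proved constant-factor hardness for the width of the algebraic analogue of OBDDs, with circuits as inputs. These results concern a single ordering, whereas an FBDD can adapt its ordering to the values it reads. Glinskih and Riazanov [8] showed, under the Exponential Time Hypothesis, that exact minimization of read-once programs from partial truth tables takes superpolynomial time. Our functions are total, and we do not treat the consistency problems for sets of examples that are also studied in [10].

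Several of our tools are known. We use the low-error PCPs of Dinur, Fischer, Kindler, Raz and Safra [4], in the form given by Dinur, Harsha and Kindler [5]. The translation of a PCP into a monotone formula, and its analysis by random choices from lists, follow Dinur and Safra [6]. Substituting a formula into itself is a familiar amplification method (cf. [1]). Cut-and-paste arguments for FBDDs go back to Wegener [14] and Žák [16]; see also [13]. Multiplexers and linear codes are standard sources of BDD lower bounds [15]. The new ingredient is a hierarchy of conditions on dyadic intervals. It forces an FBDD to retain traces of about $2^d$ independent choices in its *set of tested variables*.

Section 2 collects definitions and two elementary tools. Section 3 presents the reduction and derives Theorems 1 and 2. Graph orderings are treated in Section 4. The lower bound needed for the reduction is proved in Section 5, and Section 6 lists open problems.

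## 2. Preliminaries

Logarithms have base 2. The function computed by starting at a node $v$ of a BDD is denoted by $f_v$. For a fixed variable ordering every function has a unique reduced OBDD. It can be computed in polynomial time from any OBDD with that ordering, and it does not grow when variables are replaced by constants [3].

An algorithm has *performance ratio* $r$ if, on all instances of sufficiently large size $N$, its output has value at most $r(N)\cdot\mathrm{OPT}$. The following simple bound is included for comparison.

**Proposition 5.** *MinFBDD has a polynomial time algorithm with performance ratio $2N/\log N$.*

**Proof.** We maintain a set $J$ of variables on which $f$ essentially depends, starting with $J=\emptyset$. While $|J|\le(\log N)/2$, we test for each assignment to $J$ whether the resulting subfunction is constant. In an FBDD this is a reachability test.

If all these subfunctions are constant, we output the complete decision tree on $J$. It has size below $\sqrt N$, and size 0 if $f$ is constant. Otherwise we obtain two inputs that agree on $J$ and have different function values. Changing one into the other bit by bit reveals a further essential variable, which we add to $J$. If $|J|$ exceeds $(\log N)/2$, then so does OPT, and we return the input. □

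A *tree formula* is a rooted ordered tree whose inner nodes are AND- or OR-gates with at least one child. A set of leaves *satisfies* it if setting exactly these leaves to 1 makes the root true. A set of leaves *occupies* a node if it contains a leaf of the subtree at that node. A nonempty set of leaves is a *cut* if it occupies at most one child of every AND-gate, and all or none of the children of every OR-gate. Exchanging AND and OR gives the definition of a *minterm*.

**Lemma 6.** *Consider a tree formula of depth $h$.*

*(a) A set of leaves that does not satisfy it is disjoint from some cut.*

*(b) A minterm and a cut have exactly one common leaf.*

*(c) Cuts can be recognized by scanning the leaves from left to right with $2^{O(h)}$ states.*

**Proof.** For (a), descend from the root, choosing one false child at each AND-gate and all children at each OR-gate. The leaves reached are false and form a cut.

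For (b), consider a gate occupied by both sets. One set occupies all its children and the other exactly one. So the nodes occupied by both form a single path from the root to a leaf.

For (c), store for each gate above the current leaf whether an occupied child, and whether an unoccupied child, has already been scanned completely. □

Next we encode $r$ bits by a *block* of $2r+3$ variables $z,x_0,\dots,x_r,x'_0,\dots,x'_r$. An assignment to the block, or *word*, is *valid* if
$$z=x_0\oplus\dots\oplus x_r=x'_0\oplus\dots\oplus x'_r.$$
Its *value* is $(x_1\oplus x'_1,\dots,x_r\oplus x'_r)$. Every element of $\{0,1\}^r$ is the value of a valid word. Flipping one bit of a valid word makes it invalid.

**Lemma 7.** *Let $P$ be a nonempty proper subset of a block, and fix an assignment to the rest of the block. Choose a uniformly random valid word with a prescribed value. With probability at most $1/2$, its restriction to $P$ forms a valid word together with the fixed assignment.*

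**Proof.** The triples $\{z,x_i,x'_i\}$, $0\le i\le r$, cover the block and share $z$. Hence some triple has exactly one or two variables in $P$. Flipping this triple preserves validity and value, so it pairs up the words from which we choose.

The two combined words arising from a pair differ in one or two variables of the triple. They cannot both be valid: one flip destroys validity, and two flips amount to flipping the whole triple and then one variable. □

## 3. The complexity of FBDD minimization

A *constraint system* consists of a set $V$ of positions, an alphabet $\Sigma$ with at least two symbols, and a list $C$ of constraints. A constraint $c$ has a nonempty scope $V_c\subseteq V$ and a set $A_c\subseteq\Sigma^{V_c}$ of accepted assignments. We use the following PCP theorem.

**Theorem 8** ([4]; see [5, Corollary 1.6]). *Let $0<\beta<1$. A CNF formula $\varphi$ of sufficiently large length $n$ can be transformed in polynomial time into a constraint system whose scopes have size at most $q=O((\log n)^\beta)$, where $|\Sigma|^q=n^{O(1)}$. If $\varphi$ is satisfiable, some assignment $V\to\Sigma$ satisfies all constraints. Otherwise every assignment satisfies at most a fraction $n^{-3}$ of them.*

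The cited corollary provides a verifier with $O(\log n)$ random bits, $O((\log n)^\beta/\beta)$ queries, alphabet size $2^{(\log n)^{1-\beta}}$, perfect completeness and soundness error $n^{-\Omega(1)}$. We repeat it a constant number of times and list one constraint for each random string.

We may assume that every $A_c$ is nonempty. If one is empty, $\varphi$ is unsatisfiable, and we use instead the system with one position, $n^3$ symbols, and one constraint demanding each symbol.

**Proof of Theorem 4.** Apply Theorem 8 with $\beta=\delta/2$. Hidden constants may depend on $\delta$, but not on $d$. Put
$$K=2^d,\qquad k=K\log n,\qquad M=(d+1)k+1,$$
so that $T=2^k$. We have $\log M=O((\log n)^{1-\delta})$, and hence $(q+1)\log M=o(\log n)$. Thus for large $n$
$$2K(d+1)M^{q+1}\le n. \tag{1}$$

*The formula.* Let $\Phi$ be the tree formula
$$\bigwedge_{c\in C}\ \bigvee_{\alpha\in A_c}\ \bigwedge_{i\in V_c}(c,\alpha,i).$$
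Its set $L$ of leaves has size $n^{O(1)}$. The *label* of the leaf $(c,\alpha,i)$ is $(i,\alpha(i))\in V\times\Sigma$. For a constraint $a$ let $\Lambda_a=V_a\times\Sigma$.

Starting with $\Phi$, replace every leaf by a fresh copy of $\Phi$, and do this $d$ times in all. The resulting tree formula $\Psi$ has depth $3(d+1)$. Its leaves are the sequences $w=(w_0,\dots,w_d)\in L^{d+1}$, where $w_0$ belongs to the outermost copy. We write $\lambda_\ell(w)$ for the label of $w_\ell$.

*The variables.* For every $j\in\{0,\dots,K-1\}$ and every leaf $w$ of $\Psi$ there is an *ordinary block* $(j,w)$, which belongs to *round* $j$. We identify the blocks of a round with the leaves of $\Psi$. There are also $k+1$ *extra blocks*.

All blocks use the encoding of Section 2. The value of a block $u$ consists of *data bits* $y_0(u),\dots,y_d(u)$ and a *mark* of $O(\log n)$ bits. The block is *marked* if its mark is not the zero string.

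An *interval of level* $\ell$, where $0\le\ell\le d$, is a set
$$B=\{t2^\ell,\dots,(t+1)2^\ell-1\}\subseteq\{0,\dots,K-1\}$$
with $t$ an integer. If $j\in B$, we call $u=(j,w)$ a *block of $B$* and put $\lambda_B(u)=\lambda_\ell(w)$ and $y_B(u)=y_\ell(u)$.

*The function.* Each round $j$ has three kinds of *pointers*, and each pointer has a *condition*.

- The pointer $(j)$ has the empty condition.
- For an extra block $e$, the pointer $(j,e)$ has the condition $y_0(e)=0$.
- For an interval $B$ with $j\le\max B$, a constraint $a$ and a label $\lambda\in\Lambda_a$, there is a pointer $(j,B,a,\lambda)$. Its condition is that every block $u$ of $B$ with $y_B(u)=1$ satisfies $\lambda_B(u)\in\Lambda_a\setminus\{\lambda\}$.

Each condition is a conjunction of requirements on single blocks. There are $n^{O(1)}$ pointers, and we identify them with distinct nonzero marks. The function $F$ accepts an input if and only if all blocks are valid and there is a pointer $p$ with the following properties.

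(F1) Every marked block has the mark $p$.

(F2) Exactly one extra block is marked.

(F3) The marked ordinary blocks all belong to the round of $p$ and form a cut of $\Psi$.

(F4) The condition of $p$ holds.

Once $p$ is known, $F$ is easy to evaluate. One can find $p$ by reading all extra blocks, at the price of storing their bits $y_0$. One can also find it by reading a minterm in each round, and a satisfying assignment makes this cheap. Theorem 4 follows from the next three lemmas by choosing $\kappa$ large enough.

**Lemma 9.** *An OBDD for $F$ of size $2^kn^{O(d)}$ can be constructed in time polynomial in this bound.*

**Lemma 10.** *If $\varphi$ is satisfiable, then $F$ has an OBDD of size $n^{O(d)}$.*

**Lemma 11.** *If $\varphi$ is unsatisfiable, then every FBDD for $F$ has size at least $2^k/4$.*

For the upper bounds we describe procedures that read whole blocks in a fixed order and reject as soon as they detect an invalid block or another violation. There are $n^{O(d)}$ blocks of $O(\log n)$ variables each. If a procedure has at most $W$ states between consecutive blocks, we obtain an OBDD of size $Wn^{O(d)}$ by giving each state a complete decision tree for the next block.

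**Proof of Lemma 9.** First read the extra blocks, storing their bits $y_0$ and the mark found, if any. Reject unless exactly one of them is marked and its mark is a pointer $p$. This takes $2^{k+1}n^{O(1)}$ states, and the stored bits decide (F4) for the extra blocks.

Then read the rounds one after another, each from left to right. Given $p$, properties (F1) and (F4) are checked block by block, and (F3) is checked by Lemma 6(c). The states and transitions can be listed in the stated time. □

**Proof of Lemma 10.** Let $\sigma:V\to\Sigma$ satisfy all constraints. Descend from the root of $\Psi$, taking all children at AND-gates and the child $\sigma|_{V_c}$ at an OR-gate belonging to $c$. The leaves reached form a minterm $S$, and all their labels lie in $\Lambda^\sigma=\{(i,\sigma(i)):i\in V\}$.

The ordering has three parts. First come the blocks $(j,w)$ with $w\in S$, by increasing $j$. Then come the other ordinary blocks, round by round and from left to right. The extra blocks come last. By Lemma 6(b), an accepted input has exactly one marked block in the first part, so we reject if there is none or more than one.

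Until this block is found, we store for each of the $d+1$ intervals $B$ containing the current round the set
$$Z_B=\{\lambda_B(u): u\text{ is a block of }B\text{ already read and }y_B(u)=1\}.$$
Once $Z_B$ is contained in no $\Lambda_a$, we store only this fact. On passing to the next round, we drop the intervals that have ended and start the new ones with the empty set. Since $Z_B\subseteq\Lambda^\sigma$ and $|\Lambda^\sigma\cap\Lambda_a|\le q$, each interval needs at most $|C|2^q+1=n^{O(1)}$ states. This gives $n^{O(d)}$ states in total.

Suppose that the marked block $(j,w)$ is found. We reject unless its mark is a pointer $p$ of round $j$. Its condition concerns earlier blocks only if $p=(j,B,a,\lambda)$. In that case $j\le\max B$. So either $j\in B$, and the stored information tells us whether $Z_B\subseteq\Lambda_a\setminus\{\lambda\}$, or $j<\min B$, and no block of $B$ has been read. Hence we can check (F4) for all earlier blocks.

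We now discard the sets $Z_B$ and keep $p$ and $w$. For the current block and all later ones, (F1) and (F4) are checked directly. The pair $(p,w)$ determines all marks in the first part, so the scan of Lemma 6(c) can verify (F3) during the second part. One more bit suffices for (F2) in the third part. □

Lemma 11 is proved in Section 5, which completes the proof of Theorem 4.

**Proof of Theorem 1.** Write $r(N)=N/g(N)$. In all three cases $g$ is nondecreasing for large $N$. Given a CNF formula $\varphi$, pad it so that its length $n$ is a large power of two, and compute $H$ by Theorem 4. If $|H|<T/4$, then $\varphi$ is satisfiable. Otherwise we run the approximation algorithm on $H$.

If $\varphi$ is unsatisfiable, the output has size at least $T/4$. If $\varphi$ is satisfiable, its size is at most $s|H|/g(|H|)\le s^2T/g(T/4)$. So the size of the output decides satisfiability, provided that
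$$\log g(T/4)>2+2\kappa d\log n. \tag{2}$$
We choose the parameters so that (2) holds for large $n$, using $\log(T/4)=2^d\log n-2\ge2^d$.

(a) Take $\delta=1/2$ and a constant $d$ with $\varepsilon2^d>2\kappa d+1$. The left side of (2) is $\varepsilon(2^d\log n-2)$, so (2) holds. The total running time is polynomial.

(b) Take $\delta=1/2$ and $d=\lceil(2/\varepsilon)\log\log n\rceil$. The left side of (2) is at least $(\log n)^2$, and the right side is $O(\log n\log\log n)$. The running time is quasipolynomial.

(c) Take $\delta=\varepsilon/(2+2\varepsilon)$ and $d=\lfloor(\log n)^{1-\delta}\rfloor$. The left side of (2) is at least $d^{2+\varepsilon}=\Omega(d(\log n)^{1+\varepsilon/2})$, so (2) holds. Since $\log(sT)=n^{o(1)}$, the running time is $2^{n^{o(1)}}$. □

**Proof of Theorem 2.** The function $F$ accepts some input, and flipping any bit of that input makes a block invalid. So $F$ depends on all its variables, and OPT tends to infinity with $n$. As above, the size of the output decides satisfiability if $h(s)<T/4$.

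(a) Take $\delta=1/2$ and $d=\lceil2b\log\log n\rceil$. For large $n$,
$$\log h(s)=(\kappa d\log n)^b<(\log n)^{2b}\le2^d\le\log(T/4).$$
The running time is quasipolynomial.

(b) Take $\delta=\varepsilon$ and $d=\lfloor(\log n)^{1-\varepsilon}\rfloor$. For large $n$ we have $\log s\le(\log n)^2$, and therefore
$$\log\log h(s)\le(\log n)^{1-2\varepsilon}<d\le\log\log(T/4).$$
The running time is $2^{n^{o(1)}}$. □

## 4. The complexity of optimizing graph orderings

An algorithm for OptGraphOrdering returns a graph ordering but not its value. Sieling [10] overcame this difficulty by using the input OBDD to compare subfunctions. We use the same idea. For our function it suffices to count the subfunctions.

Let $G$ be a graph ordering on the variables of $F$. A path from the source to any node of $G$ defines a partial assignment $\rho$. Let $D(G)$ be the number of distinct nonconstant functions $F|_\rho$ arising in this way.

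**Lemma 12.** *Every $G$-FBDD for $F$ has size at least $D(G)$, and some FBDD for $F$ has size at most $D(G)$. Given $H$, $G$ and $t$, we can decide whether $D(G)<t$ in time polynomial in $|H|$, $|G|$ and $t$.*

**Proof.** Let $G'$ be a $G$-FBDD for $F$, and let $\rho$ be as above. Follow $\rho$ in $G'$ up to the first node $v$ that is terminal or tests an unassigned variable. For every extension of $\rho$, the assigned variables come first in $G$. So the computation of $G'$ from $v$ tests none of them, whatever the values of the other variables. Hence $f_v=F|_\rho$, which proves the first statement.

A nonconstant $F|_\rho$ depends essentially on every unassigned variable, because one flip in an accepted input makes a block invalid. For each of the $D(G)$ functions $f$, choose one path that defines it. This path ends at an internal node of $G$, which tests some variable $x$. Create an $x$-node for $f$, with edges to the nodes for $f|_{x=0}$ and $f|_{x=1}$. These two functions are constant or again among the counted ones. Every node tests a variable that is essential for its own function and for no function below it. So the part reachable from the node for $F$ is an FBDD for $F$.

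Finally, explore the pairs consisting of a node of $G$ and a subfunction arising there, starting with the source and $F$. Store the subfunctions as reduced OBDDs in the ordering of $H$. They have size at most $|H|$ and can be compared in polynomial time. We stop as soon as $t$ distinct nonconstant functions have appeared, so at most $(|G|+1)(t+2)$ pairs are visited. □

**Proof of Theorem 3.** Proceed as in the proofs of Theorems 1 and 2, and let $G$ be the graph ordering returned for $H$. A variable ordering is a special graph ordering. So if $\varphi$ is satisfiable, then $\mathrm{OPT}\le s$, and the same estimates show that $G$ has value below $T/4$. By Lemma 12, $D(G)<T/4$. If $\varphi$ is unsatisfiable, Lemmas 11 and 12 give $D(G)\ge T/4$. The two cases can be distinguished in time $(sT)^{O(1)}$. □

## 5. Proof of Lemma 11

Throughout this section $\varphi$ is unsatisfiable. The idea is as follows. In each round we place random data on the labels of a random constraint. A small FBDD cannot store much of this data, so the set of blocks it reads must depend on the constraint. It cannot remove this dependence by reading the omitted blocks later, because some interval then makes that expensive as well. Since a node determines the set of tested variables, it carries information about the constraints of almost all rounds.

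We first show that a satisfying set of leaves can be adapted to only few constraints. Let $I\subseteq\{0,\dots,d\}$ be nonempty, and let $\mathbf a=(a_\ell)_{\ell\in I}$ be a family of constraints. A set $R\subseteq L^{d+1}$ is *thin for $\mathbf a$* if there are sets $X_\ell$, $\ell\in I$, of at most $k$ labels each, such that for all $w\in R$
$$\bigl(\forall\ell\in I:\ \lambda_\ell(w)\in\Lambda_{a_\ell}\bigr)\ \Longrightarrow\ \bigl(\exists\ell\in I:\ \lambda_\ell(w)\in X_\ell\bigr).$$
Subsets of thin sets are thin.

**Lemma 13.** *Let $R$ satisfy $\Psi$, and choose the $a_\ell$, $\ell\in I$, independently and uniformly from $C$. Then $R$ is thin for $\mathbf a$ with probability at most $1/(2Kn^2)$.*

**Proof.** First let $Y\subseteq L$ satisfy $\Phi$, and let $X$ be the set of labels of $Y$. Call a constraint $c$ *poor for $Y$* if $|X\cap\Lambda_c|<M$. Assign to each position $i$, independently, a uniformly random symbol $b$ with $(i,b)\in X$, or an arbitrary symbol if there is none. For every $c$, some $\alpha\in A_c$ has all its pairs $(i,\alpha(i))$ in $X$. Hence a poor constraint is satisfied with probability at least $M^{-q}$. By Theorem 8, the fraction of poor constraints is at most $M^qn^{-3}$.

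A sequence in $L^\ell$, $0\le\ell\le d+1$, specifies a subformula of $\Psi$. Call the sequence *true* if $R$ makes this subformula true. The empty sequence is true, and the true sequences of length $d+1$ are the elements of $R$. For a shorter true sequence, the set of elements of $L$ that extend it to a true sequence satisfies $\Phi$.

Start with $M$ copies of the empty sequence, and extend each of them to a longer true sequence in steps $\ell=0,\dots,d$. All ties are broken by a fixed rule. For $\ell\notin I$ any extensions will do. For $\ell\in I$, the $M$ sets of possible extensions depend only on the constraints of smaller levels. So with probability at least $1-M^{q+1}n^{-3}$, the constraint $a_\ell$ is poor for none of them. In that case we greedily choose extensions with $M$ different labels in $\Lambda_{a_\ell}$.

If all steps succeed, we obtain $M$ elements of $R$ whose labels at each level $\ell\in I$ lie in $\Lambda_{a_\ell}$ and are pairwise different. Sets $X_\ell$ of size at most $k$ account for at most $(d+1)k<M$ of these elements, so $R$ is not thin. By (1), the probability of failure is at most $(d+1)M^{q+1}n^{-3}\le1/(2Kn^2)$. □

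Now let $G$ be an FBDD for $F$. We define a random walk from its source. In advance we choose a constraint $a_B$ for every interval $B$, independently and uniformly.

When the walk first tests a variable of a block, the block is *opened*. This means that a valid word is chosen for it, and this test and all later tests in the block are answered according to that word. A round is *finished* if its opened blocks satisfy $\Psi$. The *phase* $\tau$ is the smallest unfinished round. It starts at 0 and never decreases, and the stopping rule below ensures that it always exists. Put
$$B(j,\tau)=\begin{cases}\{j\}&\text{if }j\ge\tau,\\ \text{the smallest interval containing }j\text{ and }\tau&\text{if }j<\tau.\end{cases}$$
In both cases $j\in B(j,\tau)$ and $\tau\le\max B(j,\tau)$. In the second case $j$ lies in the lower half of the interval and $\tau$ in the upper half.

Suppose that a block $u$ is opened, and let $\tau$ be the phase just before this. The block is left unmarked, and its data bits are 0 with the following exceptions.

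- If $u$ is an extra block, we toss a fair coin with the *name* $u$ and use it as $y_0(u)$.
- If $u$ belongs to round $j$, let $B=B(j,\tau)$ and $\lambda=\lambda_B(u)$. If $\lambda\in\Lambda_{a_B}$ and no coin with the *name* $(B,\lambda)$ has been tossed yet, we toss a fair coin with this name and use it as $y_B(u)$.

If a coin is tossed, we say that $u$ *holds* it. The word for $u$ is then chosen uniformly among the valid words with the resulting value.

The coin of an extra block is always *live*. A coin $(B,\lambda)$ is *live* while the phase is at most $\max B$. An opened block is *complete* if all its variables have been tested, and *partial* otherwise. It is *charged* if it is partial or holds a live coin. On arrival at a node $v$, the walk stops in either of two cases.

(S1) There are $k$ charged blocks.

(S2) The test at $v$ would open a block and thereby leave no round unfinished.

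Only an opening can increase the number of charged blocks, and it does so by at most one. So this number never exceeds $k$. In particular, some extra block always remains unopened. Moreover, just before a coin $(B,\lambda)$ is tossed, all earlier coins for $B$ are live and are held by different blocks. Therefore
$$\text{for each interval }B,\text{ at most }k\text{ coins with names }(B,\cdot)\text{ are tossed.} \tag{3}$$

Suppose that a walk has arrived at $v$ in phase $\tau$, and let $p$ be a pointer of round $\tau$. We define a *$p$-completion* of the walk. The opened blocks get their chosen words, and all other blocks get valid words with data bits 0. We give the mark $p$ to one unopened extra block and to a cut of unopened blocks in round $\tau$, which exists by Lemma 6(a). No other block is marked. This input satisfies (F1)–(F3), so it is accepted exactly if the condition of $p$ holds. In particular, it is accepted for $p=(\tau)$.

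**Lemma 14.** *The walk never reaches a terminal node. If two walks $\rho$ and $\rho'$ arrive at the same node, they have tested the same variables. In an accepted input consistent with $\rho$, we may replace the values of these variables by those of $\rho'$, and the result is accepted.*

**Proof.** Let a walk arrive at $v$. Since $G$ is free, $f_v$ does not depend on the variables already tested, and it agrees with $F$ on the inputs consistent with the walk. Flipping any untested variable in an accepted completion makes a block invalid. So the untested variables are exactly those on which $f_v$ essentially depends. They are therefore determined by $v$, and $f_v$ is not constant because some block is unopened. The last statement holds because $F$ equals $f_v$ on both inputs, and these agree on the untested variables. □

Thus every walk stops by (S1) or (S2) at an internal node. Each node $v$ that a walk can reach determines the opened, partial and complete blocks, and hence the phase. We now bound the probability of stopping at a given node.

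**Lemma 15.** *For every node $v$, the probability of stopping at $v$ by (S1) is at most $2^{-k}$.*

**Proof.** Fix all constraints $a_B$. Let $\mathcal W$ be the set of possible walks, including their random choices, that stop at $v$ by (S1). We may assume that it contains some walk $\rho_0$. Let $\tau$ be the phase at $v$. We derive two restrictions on the walks in $\mathcal W$.

First, apply Lemma 14 to an accepted completion of $\rho_0$. It shows that every walk in $\mathcal W$ has the following property for every block $u$ that is partial at $v$.

(∗) The word chosen for $u$, restricted to the variables tested before $v$, forms a valid word together with the remaining part of the word chosen in $\rho_0$.

Second, call a name *relevant* if it is an extra block or a pair $(B,\lambda)$ with $\tau\le\max B$. Suppose that in both $\rho,\rho'\in\mathcal W$ a coin with a given relevant name is held by a block that is complete at $v$. The two blocks may differ. We claim that the two outcomes agree.

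Assume instead that the outcome is 0 in $\rho$ and 1 in $\rho'$. If the name is an extra block $e$, let $p=(\tau,e)$. If it is $(B,\lambda)$, let $p=(\tau,B,a_B,\lambda)$. A $p$-completion of $\rho$ is accepted. This is clear in the first case. In the second case, a block $u$ of $B$ can have $y_B(u)=1$ only if it holds the coin $(B,\lambda_B(u))$ with outcome 1, and then $\lambda_B(u)\in\Lambda_{a_B}\setminus\{\lambda\}$.

Now replace the tested values by those of $\rho'$. The marked extra block of the completion is unopened, so it still has the mark $p$, and no other pointer can satisfy (F1). But the complete block that holds the coin in $\rho'$ violates the condition of $p$. This contradicts Lemma 14 and proves the claim. We call the common outcome the *required outcome* of the name. For relevant names that never occur in this way, we define it to be 0.

Consider an arbitrary walk. Call the opening of a block $u$ *critical* if $u$ is partial at $v$, or if $u$ is complete at $v$ and receives a coin with a relevant name. Whether an opening is critical is determined before its random choices are made. A critical opening *succeeds* if, respectively, (∗) holds or the coin has the required outcome.

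Given the preceding history, a critical opening succeeds with probability at most $1/2$. In the first case this follows from Lemma 7, after conditioning also on the value of $u$. In the second case the coin is fair. So the probability that $k$ critical openings occur and the first $k$ all succeed is at most $2^{-k}$. In a walk from $\mathcal W$, the critical openings are those of the $k$ charged blocks, and they all succeed. □

For (S2) we have to exclude some walks. Let $\mathcal I_j$ be the set of intervals of positive level that contain $j$ in their lower half. Their levels are distinct. Let $\mathbf b_j=(a_B)_{B\in\mathcal I_j}$, indexed by levels, and write $(c,\mathbf b_j)$ for the family that has in addition the constraint $c$ at level 0.

If round $j$ becomes finished during the walk, let $R_j^*$ be its set of opened blocks at that moment. The round is *bad* if it becomes finished and $R_j^*$ is thin for $(c,\mathbf b_j)$ for more than a fraction $n^{-2}$ of all $c\in C$.

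**Lemma 16.** *With probability at least $1/2$ no round is bad. For every node $v$, the probability that no round is bad and the walk stops at $v$ by (S2) is at most $2^{-k}$.*

**Proof.** For an interval $B$ of positive level, the walk uses $a_B$ only in phases that lie in the upper half of $B$. All openings up to and including the one that finishes round $j$ take place in phases at most $j$. So none of them uses $\mathbf b_j$, which is still uniformly distributed given the walk up to that moment.

The set $R_j^*$ satisfies $\Psi$. By Lemma 13, the expected fraction of constraints $c$ for which it is thin for $(c,\mathbf b_j)$ is at most $1/(2Kn^2)$. By Markov's inequality, round $j$ is bad with probability at most $1/(2K)$. Summing over the $K$ rounds gives the first statement.

For the second statement, let $R_j(v)$ be the set of blocks of round $j$ that are opened on arrival at $v$. It depends only on $v$. We claim that for every walk arriving at $v$ and every $j$,
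$$R_j(v)\text{ is thin for }(a_{\{j\}},\mathbf b_j). \tag{4}$$
For $B=\{j\}$ and for each $B\in\mathcal I_j$, let $\ell$ be the level of $B$, and let $X_\ell$ consist of the labels $\lambda$ for which the coin $(B,\lambda)$ has been tossed. By (3), $|X_\ell|\le k$. Let $u\in R_j(v)$ have been opened in phase $\tau$. Then $B=B(j,\tau)$ is one of these intervals. If $\lambda_B(u)\in\Lambda_{a_B}$, the coin $(B,\lambda_B(u))$ was tossed at that opening or earlier. This proves (4).

Now fix the constraints $a_B$ for all intervals of positive level, and put
$$C_j=\{c\in C: R_j(v)\text{ is thin for }(c,\mathbf b_j)\}.$$
These sets depend only on $v$ and the fixed constraints. We may assume that, with these constraints, some walk without bad rounds stops at $v$ by (S2). One opening can finish only one round, so exactly $K-1$ rounds are finished at $v$. For each such round $j$, that walk has $R_j^*\subseteq R_j(v)$. Since subsets of thin sets are thin and the round is not bad, $|C_j|\le n^{-2}|C|$.

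By (4), every walk arriving at $v$ has $a_{\{j\}}\in C_j$ for these $K-1$ rounds. The constraints $a_{\{j\}}$ are uniform and independent of each other and of the fixed constraints. As $K\ge2$, the probability is at most
$$n^{-2(K-1)}\le n^{-K}=2^{-k}.\qquad\square$$

With probability at least $1/2$ the walk has no bad round, and it always stops at one of the $|G|$ internal nodes. Lemmas 15 and 16 therefore give $1/2\le|G|\cdot2\cdot2^{-k}$, that is, $|G|\ge2^k/4$. This proves Lemma 11. □

## 6. Conclusion and open problems

Unless NP = P, neither MinFBDD nor OptGraphOrdering can be approximated within $N^{1-\varepsilon}$ in polynomial time. This answers the question of [10] for these two problems. Under the assumption $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, the bound rises to $N/2^{(\log\log N)^{2+\varepsilon}}$.

It remains open whether a ratio $N/(\log N)^{O(1)}$ can be excluded under a standard assumption. Our construction does not achieve this, because each doubling of the exponent in the lower bound costs a polynomial factor in the upper bound. It would also be interesting to have a similar gap for nondeterministic read-once branching programs. A different function would be needed, since such a program can evaluate $F$ cheaply by guessing the pointer.

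## References

[1] M. Alekhnovich, S. Buss, S. Moran, T. Pitassi, Minimum propositional proof length is NP-hard to linearly approximate, J. Symbolic Logic 66 (2001) 171–191.

[2] B. Bollig, I. Wegener, Improving the variable ordering of OBDDs is NP-complete, IEEE Trans. Comput. 45 (1996) 993–1002.

[3] R.E. Bryant, Graph-based algorithms for Boolean function manipulation, IEEE Trans. Comput. 35 (1986) 677–691.

[4] I. Dinur, E. Fischer, G. Kindler, R. Raz, S. Safra, PCP characterizations of NP: toward a polynomially-small error-probability, Comput. Complexity 20 (2011) 413–504.

[5] I. Dinur, P. Harsha, G. Kindler, Polynomially low error PCPs with polyloglog n queries via modular composition, in: Proceedings of 47th Symposium on Theory of Computing, 2015. Full version arXiv:1505.06362.

[6] I. Dinur, S. Safra, On the hardness of approximating label-cover, Inform. Process. Lett. 89 (2004) 247–254.

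[7] J. Gergov, C. Meinel, Efficient Boolean manipulation with OBDD's can be extended to FBDD's, IEEE Trans. Comput. 43 (1994) 1197–1209.

[8] L. Glinskih, A. Riazanov, Partial minimum branching program size problem is ETH-hard, arXiv:2407.04632, 2024.

[9] C. Ramya, P. Shastri, On the hardness of order finding and equivalence testing for ROABPs, arXiv:2509.13238, 2025.

[10] D. Sieling, The complexity of minimizing and learning OBDDs and FBDDs, Discrete Appl. Math. 122 (2002) 263–282.

[11] D. Sieling, The nonapproximability of OBDD minimization, Inform. and Comput. 172 (2002) 103–138.

[12] D. Sieling, I. Wegener, Graph driven BDDs—a new data structure for Boolean functions, Theoret. Comput. Sci. 141 (1995) 283–310.

[13] J. Simon, M. Szegedy, A new lower bound theorem for read-only-once branching programs and its applications, in: Advances in Computational Complexity Theory, DIMACS Series 13, American Mathematical Society, 1993, pp. 183–193.

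[14] I. Wegener, On the complexity of branching programs and decision trees for clique functions, J. ACM 35 (1988) 461–471.

[15] I. Wegener, Branching Programs and Binary Decision Diagrams, SIAM, Philadelphia, 2000.

[16] S. Žák, An exponential lower bound for one-time-only branching programs, in: Proceedings of 11th Symposium on Mathematical Foundations of Computer Science, Lecture Notes in Computer Science, Vol. 176, Springer, 1984, pp. 562–566.
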